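\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\ii}{\mathrm i}
\newcommand{\dbar}{\bar\partial}
\newcommand{\st}{\sigma^{\mathrm{true}}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Optimal Error Estimates for the Neural Stream Function Method
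in Electrical Impedance Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In electrical impedance tomography (EIT), a conductivity has to be found from
finitely many noisy boundary experiments. The known conductivity error
estimate for the neural stream function method rests on an inverse stability
assumption, and it only bounds the distance to the set of conductivities that
fit the data. We show that this assumption fails in every nontrivial case, and
we prove an estimate that does not need it. With $M$ explicit voltages and a
bound on the gradient of the trial conductivity, the uniform distance to the
true conductivity is at most
$C\big(M^{-1}+1/\log(2+1/(M\mathcal E))\big)$, where $\mathcal E$ is the sum of
the neural approximation error, the squared noise level, and the sampling
error. The conductivity is only Lipschitz and is unknown arbitrarily close to
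the boundary, and the planar domain may have corners. Both rates are sharp up
to constants. Order $\log(1/\delta)$ experiments are sufficient to reach the
best accuracy possible at noise level $\delta$, and they are necessary for
every choice of voltages. The proof constructs exponentially growing solutions
whose boundary values lie exactly in the span of the applied voltages.
\end{abstract}

\section{Introduction}

Electrical impedance tomography (EIT) seeks the conductivity of a body from the
currents produced by voltages applied to its surface. In the plane, the full
Dirichlet-to-Neumann map determines the conductivity \cite{AP,BU,Nachman}.
Under an a priori H\"older bound, the error is at most a negative power of the
logarithm of the noise \cite{BFR}, and a logarithmic modulus cannot be avoided
\cite{Mandache}. These results use infinitely many experiments.

Much of the theory for finitely many experiments concerns finite dimensional
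families of conductivities. Lipschitz stability holds with inputs that depend
on the unknown \cite{AS19}, with an unspecified number of fixed inputs
\cite{Harrach}, or with a number of fixed inputs that is polynomial in the full
data stability constant \cite{AS22}. Explicit counts for the linearized problem
are given in \cite{GH}. The closest nonlinear result is due to Alberti, Aroua,
Felisi, and Santacesaria \cite{AAFS}, who reduce the count to a power of the
logarithm of the stability constant. They assume that the boundary is analytic
and that the conductivity is known in a collar of the boundary, and they list
the removal of the collar as an open question. The collar makes the error of
truncating the boundary map exponentially small. When this error decays only
like a power of the number $M$ of experiments, inserting it into \cite{BFR}
gives only a negative power of $\log M$.

Physics informed neural methods for EIT represent the conductivity and the
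interior fields by networks \cite{Kalout,Li}. Li \cite{Li} introduced a
formulation based on stream functions and gave an error analysis for Lipschitz
conductivities. Let
$\mathcal E=e_{\mathrm{NN}}+\delta^2+\varepsilon_{\mathrm{sam}}$ be the sum of
the neural approximation error, the squared noise level, and the sampling
error. The main theorem \cite[Theorem~4.13]{Li} bounds the boundary current
residual of a reconstruction $\widehat\sigma$ by $C\mathcal E$. It then
\emph{assumes} a stability modulus $\omega$ and concludes that $\widehat\sigma$
lies within $\omega(C\mathcal E)$ of the set of conductivities that fit the
data. No rate is obtained, and the distance to the true conductivity $\st$ is
not estimated.

In this paper, we first show that the assumed modulus does not exist, except in
trivial cases. We then add a bound on the gradient of the trial conductivity,
specify the voltages, and prove that
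\begin{equation}
\|\widehat\sigma-\st\|_{C(\overline\Omega)}
\le C\left(\frac1M+\frac1{\log\big(2+1/(M\mathcal E)\big)}\right).
\label{eq:intro}
\end{equation}
The estimate holds on all domains considered in \cite{Li}. It requires no
collar, no smallness of the contrast, and no finite dimensional model. On the
disc, the voltages are the first $M$ sines and cosines. Matching lower bounds
show that no logarithmic factor is lost in either rate. The underlying
stability estimate also answers the collar question of \cite{AAFS} for
uniformly Lipschitz planar conductivities in the continuum model.

The proof does not approximate the full boundary map. We use the first order
system of Brown and Uhlmann \cite{BU} and quadratic phases as in Bukhgeim
\cite{Bukhgeim}. We average over the phase, an idea of Haberman and Tataru
\cite{HT}, and estimate a Neumann series term by term, as in \cite{BTW}. With
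two independent random coefficients in the phase, the averaged product of two
solutions is close in $L^1$ to a positive kernel of small width. The boundary
values of these solutions are rough and exponentially large, so projecting them
onto the applied voltages would destroy the estimate. The main new step is a
correction, small relative to the exponential weight, that moves the boundary
values exactly into the span of the voltages. It is built from harmonic
functions with localized data, in the spirit of the atomic estimates of
Dahlberg and Kenig \cite{DK}.

Section~\ref{sec:problem} sets up the inverse problem and defines the voltages.
Section~\ref{sec:neural} recalls the neural formulation.
Section~\ref{sec:analysis} contains the counterexample and the proof of
\eqref{eq:intro}, which is Theorem~\ref{thm:main}. The lower bounds are in
Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists what remains
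open. Three longer proofs are placed in the appendices.

\section{The inverse problem and the applied voltages}
\label{sec:problem}

As in \cite{Li}, the domain $\Omega\subset\R^2$ is bounded and simply
connected. Its boundary $\Gamma$ is $C^{1,1}$, or $\Omega$ is a convex
curvilinear polygon whose edges are $C^{1,1}$ up to their endpoints. In the
first case, we regard $\Gamma$ as one closed edge. In both cases, $\Omega$ is
Lipschitz and has an exterior disc of a fixed radius $r_0$ at each boundary
point. We write $\mathcal H^s$ for the space of functions that are $H^s$ on
each edge, $\tau$ for the positively oriented unit tangent, and
$\|\cdot\|_\infty$ for the supremum norm on $\Omega$.

Given $0<c_1<c_2$, a Lipschitz boundary value $\sigma_b$, and $L>0$, set
\[
\A=\{\sigma\in C^{0,1}(\overline\Omega):c_1\le\sigma\le c_2,\
\sigma|_\Gamma=\sigma_b\},\qquad
\A_L=\{\sigma\in\A:\|\nabla\sigma\|_\infty\le L\}.
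\]
Let $u_\sigma(f)$ solve $\diver(\sigma\nabla u)=0$ with trace $f$, and let
$\Lambda_\sigma f=\sigma\partial_nu_\sigma(f)$. If
$f\in\mathcal H^{3/2}\cap C(\Gamma)$, then $u_\sigma(f)\in H^2(\Omega)$
\cite{Grisvard}. The stream function $\psi_\sigma(f)$ is defined by
$\nabla^\perp\psi=(\partial_{x_2}\psi,-\partial_{x_1}\psi)=\sigma\nabla u$ and
$\psi(x_\star)=0$, where $x_\star\in\Gamma$ is fixed. It satisfies
$\partial_\tau\psi=\Lambda_\sigma f$.

For voltages $f_1,\dots,f_M\in\mathcal H^{3/2}\cap C(\Gamma)$ and $\st\in\A$,
the exact currents are $g_i=\Lambda_{\st}f_i$. The measured currents
$g_i^\delta\in\mathcal H^{1/2}$ satisfy
\begin{equation}
\frac1M\sum_{i=1}^M\|g_i^\delta-g_i\|_{L^2(\Gamma)}^2\le\delta^2.
\label{eq:noise}
\end{equation}
The current residual and the solution set are
\[
\mathcal R(\sigma)=\frac1M\sum_{i=1}^M
\|\Lambda_\sigma f_i-g_i\|_{H^{-1/2}(\Gamma)}^2,\qquad
\mathcal M=\{\sigma\in\A:\mathcal R(\sigma)=0\}.
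\]

We identify points and vectors with complex numbers and use the Wirtinger
derivatives $\partial$ and $\dbar$. If $v,\dbar v\in L^2(\Omega)$, Green's
formula $\langle\tau v,\eta\rangle=2\ii\int_\Omega\dbar(v\eta)$ defines a trace
$\tau v\in H^{-1/2}(\Gamma)$. It agrees with the usual trace for
$v\in H^1(\Omega)$ and commutes with multiplication by Lipschitz functions. For
real $u\in H^1(\Omega)$ with $\Delta u\in L^2(\Omega)$, it gives
\begin{equation}
2\tau\partial u=\partial_\tau u+\ii\,\partial_nu.
\label{eq:trace}
\end{equation}

\begin{proposition}
\label{prop:complex}
Let $\sigma$ be positive and Lipschitz on $\overline\Omega$, and set
$q=-\frac12\partial\log\sigma$. If $w\in L^2(\Omega)$ solves
$\dbar w=q\overline w$, then $w=2\sigma^{1/2}\partial u$ for a real solution
$u\in H^1(\Omega)$ of $\diver(\sigma\nabla u)=0$, and
$\partial_\tau u=\sigma^{-1/2}\Re(\tau w)$.
\end{proposition}

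\begin{proof}
We have
$\dbar(\sigma^{\mp1/2}w)=\sigma^{\mp1/2}(q\overline w\pm\overline qw)$. This is
real for the upper sign and imaginary for the lower sign. Hence the vector
field $\sigma^{-1/2}\overline w$ is curl free and $\sigma^{1/2}\overline w$ is
divergence free. The first field is a gradient $\nabla u$ because $\Omega$ is
simply connected. The boundary identity follows from \eqref{eq:trace}.
\end{proof}

For two conductivities and solutions $u_j=u_{\sigma_j}(f^{(j)})$, put
$w_j=2\sigma_j^{1/2}\partial u_j$ and
$h=(\sigma_1-\sigma_2)/\sqrt{\sigma_1\sigma_2}$. Alessandrini's identity
\cite{Alessandrini} reads
\begin{equation}
\langle(\Lambda_{\sigma_1}-\Lambda_{\sigma_2})f^{(1)},f^{(2)}\rangle
=\int_\Omega(\sigma_1-\sigma_2)\nabla u_1\cdot\nabla u_2
=\Re\int_\Omega h\,w_1\overline{w_2}.
\label{eq:alessandrini}
\end{equation}

We now specify the voltages through their tangential derivatives.

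\begin{definition}
\label{def:resolving}
Fix $c_0,C_0>0$. A real linear space $S\subset\mathcal H^{1/2}$ is
\emph{$N$-resolving} if $\dim S\le C_0N$ and
\begin{equation}
\inf_{y\in S+\ii S}\|v-e^{-\Phi}y\|_{L^2(\Gamma)}
\le C_0\big(N^{-2}\|\partial_\tau^2v\|_{L^2(\Gamma)}
+N^{-1}\|v\|_{L^2(\Gamma)}\big)
\label{eq:resolving}
\end{equation}
for all complex $v\in\mathcal H^2$ and all polynomials $\Phi(z)$ of degree at
most two with $|\Phi'|+|\Phi''|\le c_0N$ on $\overline\Omega$. We call
$f_1,\dots,f_M$ \emph{$N$-resolving voltages} if they form an
$L^2(\Gamma)$-orthonormal basis of
\[
V=\Big\{f\in H^1(\Gamma):\partial_\tau f\in S,\ \int_\Gamma f=0\Big\}.
\]
\end{definition}

Such voltages belong to $\mathcal H^{3/2}\cap C(\Gamma)$, and $M\le C_0N$. They
do not depend on the conductivity.

\begin{proposition}
\label{prop:examples}
The following spaces are $N$-resolving, with $c_0,C_0$ depending only on
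$\Omega$ and with $M$ comparable to $N$.
\begin{enumerate}
\item[(1)] On the unit disc, the trigonometric polynomials of degree at most
$N$. Here $M=2N$.
\item[(2)] On any of our domains, let $p\ge3$ and $N=p^2$, and divide each edge
into $p$ equal arcs. Take the functions that are continuous on each edge and
are polynomials in arclength of degree at most $2p+1$ on each arc.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:voltages}.
\end{proof}

\section{The neural minimization problem}
\label{sec:neural}

\subsection{Trial functions and loss}

We use the trial functions and the loss of \cite{Li}. Let $Q^\Theta$,
$U_i^\Theta$, $P_i^\Theta$ be network outputs with parameters $\Theta$ and a
bounded nonconstant $C^2$ activation. Set
\[
\sigma^\Theta=\clip_{[c_1,c_2]}(A_b+\rho Q^\Theta),\quad
u_i^\Theta=F_i+\rho U_i^\Theta,\quad
\psi_i^\Theta=B_i+P_i^\Theta-P_i^\Theta(x_\star).
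\]
Here $\clip_{[c_1,c_2]}$ is the projection onto $[c_1,c_2]$, $A_b$ is a
Lipschitz extension of $\sigma_b$, $F_i\in H^2(\Omega)$ has trace $f_i$, and
$B_i\in H^2(\Omega)$ is a fixed baseline with $B_i(x_\star)=0$. The function
$\rho\in C^{1,1}(\overline\Omega)$ is the boundary factor of
\cite[Lemma~4.5]{Li}, which is positive in $\Omega$ and zero on $\Gamma$. With
$s_i=\nabla^\perp\psi_i^\Theta-\sigma^\Theta\nabla u_i^\Theta$ and fixed
$\lambda_b,\lambda_q>0$, the loss is
\[
\J^\delta(\Theta)=\frac1M\sum_{i=1}^M\Big(\|s_i\|_{L^2(\Omega)}^2
+\lambda_b\|s_i\|_{L^2(\Gamma)}^2
+\lambda_q\|\partial_\tau\psi_i^\Theta-g_i^\delta\|_{L^2(\Gamma)}^2\Big).
\]
We write $\J$ for the same expression with $g_i$ in place of $g_i^\delta$. The
sampled loss $\widehat\J^\delta$ replaces the integrals by Monte Carlo or
quadrature sums.

\subsection{The gradient constraint}

Our only change to the minimization problem is the parameter set. For a fixed
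architecture with $N_{\mathrm{par}}$ parameters and $R>0$, let
\[
\mathcal K=\{\Theta\in[-R,R]^{N_{\mathrm{par}}}:
\|\nabla\sigma^\Theta\|_\infty\le L\},
\]
which we take to be nonempty. Gradient bounds pass to uniform limits, so
$\mathcal K$ is compact. The losses are continuous in $\Theta$ and attain their
minima on $\mathcal K$. Define
\[
e_{\mathrm{NN}}=\min_{\mathcal K}\J,\qquad
\varepsilon_{\mathrm{sam}}=\sup_{\mathcal K}|\widehat\J^\delta-\J^\delta|,
\qquad
\mathcal E=e_{\mathrm{NN}}+\delta^2+\varepsilon_{\mathrm{sam}}.
\]
For Monte Carlo sampling, $\varepsilon_{\mathrm{sam}}\to0$ almost surely as the
point counts grow \cite[Proposition~4.9]{Li}. The constraint also preserves the
approximation property.

\begin{proposition}
\label{prop:approx}
If $L>\|\nabla A_b\|_\infty+\|\nabla(\st-A_b)\|_\infty$, then
$e_{\mathrm{NN}}$ can be made arbitrarily small by the choice of the
architecture and $R$.
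\end{proposition}

\begin{proof}
The function $v=\st-A_b$ vanishes on $\Gamma$. Mollifying
$\operatorname{sign}(v)(|v|-1/k)_+$ gives $v_k\in C_c^\infty(\Omega)$ with
$v_k\to v$ uniformly and $\|\nabla v_k\|_\infty\le\|\nabla v\|_\infty$.
Networks approximate $v_k/\rho$ in $C^1(\overline\Omega)$ \cite{Hornik}, and
clipping does not increase the gradient. Hence $\st$ is a uniform limit of
trial conductivities in $\A_L$. By \cite[Proposition~4.7]{Li}, the trial
potentials and stream functions approximate $u_{\st}(f_i)$ and
$\psi_{\st}(f_i)$ in $H^2(\Omega)$. By the trace theorem, all terms of $\J$
tend to zero along these approximations.
\end{proof}

\section{Convergence analysis}
\label{sec:analysis}

We first explain why the class $\A$ has to be restricted. We then construct
special solutions, derive a stability estimate for finitely many experiments,
and apply it to the sampled problem.

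\subsection{Failure of the stability assumption}

Assumption~4.3 of \cite{Li} requires a nondecreasing function $\omega$, with
$\omega(t)\to0$ as $t\to0$, such that
$\dist_{C(\overline\Omega)}(\sigma,\mathcal M)\le\omega(\mathcal R(\sigma))$ for
all $\sigma\in\A$. To refute it, we must keep away from every element of
$\mathcal M$, and not only from $\st$.

\begin{proposition}
\label{prop:false}
Let $\st\in\A$ and the voltages be arbitrary, with at least one $f_i$
nonconstant. There are $\sigma_\epsilon\in\A$ such that
\[
\lim_{\epsilon\to0}\mathcal R(\sigma_\epsilon)=0
\qquad\text{and}\qquad
\liminf_{\epsilon\to0}
\dist_{C(\overline\Omega)}(\sigma_\epsilon,\mathcal M)>0.
\]
\end{proposition}

\begin{proof}
Write $\sigma=\st$ and $u=u_\sigma(f_i)$, where $f_i$ is nonconstant. The trace
of $\nabla u\in H^1(\Omega)$ is nonzero on a set of positive length. Almost
every boundary point is an $L^2$ Lebesgue point of $\nabla u$, with the trace
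as its value \cite[Chapters~4 and~5]{EG}. After a rigid motion, we may thus
assume that $0$ lies on an open edge, that the inner normal there is $1$, and
that
\begin{equation}
r^{-2}\int_{\Omega\cap B(0,r)}|\nabla u-\gamma|^2\to0
\quad\text{as }r\to0,\qquad\text{for some }\gamma\in\C\setminus\{0\}.
\label{eq:lebesgue}
\end{equation}
Let $\beta(z)=(1-2|z|)_+$ and $\beta_\epsilon(z)=\beta(z/\epsilon-1)$. Fix a
small $t\ne0$ with $c_1<\sigma(0)+t<c_2$, and set
$\sigma_\epsilon=\sigma+t\beta_\epsilon$. Then $\sigma_\epsilon\in\A$ for small
$\epsilon$. Since the support of $\beta_\epsilon$ shrinks,
\eqref{eq:alessandrini} gives $\mathcal R(\sigma_\epsilon)\to0$.

Suppose that $\widetilde\sigma\in\mathcal M$ and
$\|\widetilde\sigma-\sigma_\epsilon\|_\infty\le t^2$. Below, $C$ is independent
of $t,\epsilon,\widetilde\sigma$, while $C_t$ may depend on $t$. Set
\[
v=u_{\widetilde\sigma}(f_i)-u,\qquad
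\Psi=\sigma(0)v+\ii\big(\psi_{\widetilde\sigma}(f_i)-\psi_\sigma(f_i)\big).
\]
The two conductivities have the same voltage and current, so
$\Psi\in H_0^1(\Omega)$. The stream relation gives
\begin{equation}
-2\dbar\Psi=(\widetilde\sigma-\sigma)\nabla u+X,\qquad
X=(\widetilde\sigma-\sigma(0))\nabla v.
\label{eq:Psi}
\end{equation}

Let $\|F\|_*^2=\int_\Omega|F|^2|z+\epsilon|^{-3}$. By the exterior disc
condition, $|z+\epsilon|\ge(|z|+\epsilon)/3$ on $\Omega$. Summing over dyadic
annuli and using \eqref{eq:lebesgue}, we find
\begin{equation}
\|1\|_*\le C\epsilon^{-1/2},\qquad
\|\nabla u-\gamma\|_*=o(\epsilon^{-1/2}).
\label{eq:weighted}
\end{equation}
We also have $\|\partial\Psi\|_*\le7\|\dbar\Psi\|_*$. To see this, extend
$\Psi$ by zero, put $z+\epsilon=e^{s+\ii\alpha}$, and apply Plancherel's
theorem to $e^{-3s/2}\Psi$. The inequality reduces to
$|\ii y+\frac32+k|\le7|\ii y+\frac32-k|$ for $y\in\R$ and $k\in\mathbb Z$,
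which is true. Thus $\|\nabla v\|_*\le C\|\dbar\Psi\|_*$.

On $\{|z|\le|t|\}$ we have $|\widetilde\sigma-\sigma(0)|\le C|t|$. On the rest
of $\Omega$ we use $\|\nabla v\|_{L^2}\le C$. Hence
\[
\|X\|_*\le C|t|\,\|\nabla v\|_*+C_t
\le Ct^2\epsilon^{-1/2}+C|t|\,\|X\|_*+C_t,
\]
and $\|X\|_*\le Ct^2\epsilon^{-1/2}+C_t$ for small $t$. Since
$\int_\Omega(z+\epsilon)^{-3}\dbar\Psi=0$, equations \eqref{eq:Psi} and
\eqref{eq:weighted} yield
\[
\epsilon\,|t|\,\Big|\int_\Omega\frac{\beta_\epsilon\nabla u}{(z+\epsilon)^3}\Big|
\le Ct^2+C_t\epsilon^{1/2}.
\]
By \eqref{eq:lebesgue} and the mean value property, the left side tends to
$\frac18|t||\gamma|\int\beta$. If $t$ was fixed small enough, this is
impossible for small $\epsilon$. Therefore
$\dist_{C(\overline\Omega)}(\sigma_\epsilon,\mathcal M)\ge t^2$.
\end{proof}

\subsection{Exponential solutions generated by the applied voltages}

In the rest of this section and in Appendices~\ref{app:average} and
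\ref{app:correction}, the voltages are $N$-resolving unless stated otherwise.
The conductivities $\sigma_1,\sigma_2$ satisfy
\begin{equation}
c_1\le\sigma_j\le c_2,\qquad\|\nabla\sigma_j\|_\infty\le L,
\label{eq:class}
\end{equation}
and their boundary values may differ. Constants depend only on
$\Omega,c_1,c_2,L,c_0,C_0$.

Let $\chi$ be a smooth radial probability density supported in $B(0,1/2)$. Let
$\xi_1,\xi_2\in\C$ be independent random variables with density $\chi*\chi$.
Then $\kappa(z)=\mathbb E\,e^{\ii\Re(\xi_1z)}$ is an even Schwartz function with
$0\le\kappa\le\kappa(0)=1$. This randomness is only a device of the proof. For
$K\ge1$ and $z_0\in\overline\Omega$, define
\[
\Phi_1(z)=-\Phi_2(z)=\frac{\ii K}2\big(\xi_1(z-z_0)+\xi_2(z-z_0)^2\big),
\qquad E=e^{\Phi_1-\overline{\Phi_1}},
\]
and
\[
k_{z_0}(z)=K^2\,\mathbb E[E(z)]
=K^2\kappa\big(K(z-z_0)\big)\,\kappa\big(K(z-z_0)^2\big).
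\]
Note that $|E|=1$. With $q_j=-\frac12\partial\log\sigma_j$ and
$\mathcal Cv(z)=\pi^{-1}\int_\Omega v(x)(z-x)^{-1}\,dx$, introduce the conjugate
linear operators
\[
T_1m=\mathcal C(q_1\overline E\,\overline m),\qquad
T_2m=\mathcal C(q_2E\,\overline m).
\]
If $m-T_jm$ is holomorphic, then $w=e^{\Phi_j}m$ solves
$\dbar w=q_j\overline w$.

\begin{proposition}
\label{prop:average}
There is an event $G$ on which the series $(I-T_j)^{-1}=\sum_kT_j^k$ converge
in operator norm on $L^1(\Omega)$, $L^2(\Omega)$, and $L^\infty(\Omega)$, with
norms at most $C$. The functions $m_j^a=(I-T_j)^{-1}a$, $a\in\{1,\ii\}$,
satisfy
\[
\Big\|\frac{K^2}2\sum_{a}
\mathbb E\big[\mathbf 1_G\,E\,m_1^a\overline{m_2^a}\big]-k_{z_0}
\Big\|_{L^1(\Omega)}\le\eta(K),
\]
where $\eta$ is independent of $z_0,\sigma_1,\sigma_2$ and $\eta(K)\to0$ as
$K\to\infty$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:average}.
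\end{proof}

The next proposition replaces these solutions by solutions that the
experiments produce.

\begin{proposition}
\label{prop:correction}
There are constants $K_1,A_1,C$ with the following property. Let $K\ge K_1$ and
$N\ge A_1K$. On $G$, for each $j$ and $a$, there is $f_j^a\in V$ such that
$\widetilde m_j^a=2e^{-\Phi_j}\sigma_j^{1/2}\partial u_{\sigma_j}(f_j^a)$
satisfies
\[
\|\widetilde m_j^a-m_j^a\|_{L^1(\Omega)}\le\frac C{KN},\qquad
\|\widetilde m_j^a-m_j^a\|_{L^2(\Omega)}\le\frac CN.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:correction}.
\end{proof}

\subsection{Stability for finitely many experiments}

We measure the difference of the data by
\[
D=\sup\big\{|\langle(\Lambda_{\sigma_1}-\Lambda_{\sigma_2})f,f'\rangle|:
f,f'\in V,\ \|f\|_{H^{1/2}}\le1,\ \|f'\|_{H^{1/2}}\le1\big\}.
\]
This quantity involves only an $M\times M$ matrix of measurements.

\begin{theorem}
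\label{thm:stability}
There are constants $K_0,A,C$ such that, for all $\sigma_1,\sigma_2$ satisfying
\eqref{eq:class} and all $K$ with $K_0\le K\le N/A$,
\begin{equation}
\|\sigma_1-\sigma_2\|_\infty
\le\frac CK\|\nabla(\sigma_1-\sigma_2)\|_\infty+e^{CK}D.
\label{eq:stability}
\end{equation}
\end{theorem}

\begin{proof}
Let $h$ be as in \eqref{eq:alessandrini}, and choose $z_0\in\overline\Omega$
with $|h(z_0)|=\|h\|_\infty$. The voltages in
Proposition~\ref{prop:correction} have mean zero, so
\[
\|f_j^a\|_{H^{1/2}}\le C\|\nabla u_{\sigma_j}(f_j^a)\|_{L^2}\le e^{CK}.
\]
On $G$, identity \eqref{eq:alessandrini} therefore gives
\[
\Big|\Re\int_\Omega hE\,\widetilde m_1^a\overline{\widetilde m_2^a}\Big|
\le e^{CK}D.
\]
Since the $m_j^a$ are bounded, Proposition~\ref{prop:correction} also gives
\[
\big\|\widetilde m_1^a\overline{\widetilde m_2^a}
-m_1^a\overline{m_2^a}\big\|_{L^1}
\le\frac C{KN}+\frac C{N^2}\le\frac C{KN}.
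\]
Thus
$|\Re\int_\Omega hE\,m_1^a\overline{m_2^a}|\le e^{CK}D+C(KN)^{-1}\|h\|_\infty$
on $G$. We multiply by $K^2$, take the expectation, and apply
Proposition~\ref{prop:average} to obtain
\[
\Big|\int_\Omega hk_{z_0}\Big|
\le K^2e^{CK}D+\big(\eta(K)+CK/N\big)\|h\|_\infty.
\]
The kernel $k_{z_0}$ is nonnegative, and
$\int_\Omega|z-z_0|k_{z_0}\le C/K$. Moreover, $\int_\Omega k_{z_0}\ge c>0$
because $|\Omega\cap B(z_0,r)|\ge cr^2$ for $r\le1$. Consequently,
\[
c\|h\|_\infty\le\frac CK\|\nabla h\|_\infty+K^2e^{CK}D
+\big(\eta(K)+C/A\big)\|h\|_\infty.
\]
Finally, $|h|$ is comparable to $|\sigma_1-\sigma_2|$, and
$\|\nabla h\|_\infty\le C\|\nabla(\sigma_1-\sigma_2)\|_\infty+C\|h\|_\infty$.
For large $K_0$ and $A$, the multiples of $\|h\|_\infty$ on the right are
absorbed.
\end{proof}

The first term in \eqref{eq:stability} contains only the difference of the
conductivities. This gives Lipschitz stability under an inverse inequality.

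\begin{corollary}
\label{cor:finite}
Suppose in addition that
$\|\nabla(\sigma_1-\sigma_2)\|_\infty\le b\|\sigma_1-\sigma_2\|_\infty$ with
$b\ge1$. There is a constant $C'$ such that $N\ge C'b$ implies
$\|\sigma_1-\sigma_2\|_\infty\le e^{C'b}D$.
\end{corollary}

\begin{proof}
Take $K=\max\{K_0,2Cb\}$ in \eqref{eq:stability}.
\end{proof}

For example, continuous piecewise linear conductivities satisfying
\eqref{eq:class} on a quasi-uniform mesh with $P$ nodes have $b\le C\sqrt P$.
They are stably determined by $O(\sqrt P)$ experiments and $O(P)$ scalar
measurements, with no collar. The same holds if the currents
$\partial_\tau f_i$ are applied and voltages are measured, as in \cite{AAFS}.
Indeed, the stream function then solves the conductivity equation for
$1/\sigma$, with boundary value $f_i$ up to a constant.

\subsection{The sampled problem}

Set $\omega_0(t)=1/\log(2+1/t)$ for $t>0$, and $\omega_0(0)=0$.

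\begin{theorem}
\label{thm:main}
Let $\st\in\A_L$, let $f_1,\dots,f_M$ be $N$-resolving voltages, and let the
data satisfy \eqref{eq:noise}. If $\widehat\Theta$ minimizes
$\widehat\J^\delta$ over $\mathcal K$, then
$\widehat\sigma=\sigma^{\widehat\Theta}$ satisfies
\begin{equation}
\|\widehat\sigma-\st\|_{C(\overline\Omega)}
\le C\Big(\frac1M+\omega_0\big(M(e_{\mathrm{NN}}+\delta^2
+\varepsilon_{\mathrm{sam}})\big)\Big).
\label{eq:main}
\end{equation}
The constant depends only on $\Omega,c_1,c_2,L,c_0,C_0$, and $\lambda_q$. In
particular, $\widehat\sigma\to\st$ uniformly whenever $M\to\infty$ and
$M\mathcal E\to0$.
\end{theorem}

\begin{proof}
We first show that $\mathcal R(\widehat\sigma)\le C\mathcal E$, following
\cite[Theorems~4.2 and~4.13]{Li}. For any $\Theta$, let $\sigma=\sigma^\Theta$
and $v_i=u_\sigma(f_i)-u_i^\Theta\in H_0^1(\Omega)$. The field
\[
\sigma\nabla u_\sigma(f_i)-\nabla^\perp\psi_i^\Theta=\sigma\nabla v_i-s_i
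\]
is divergence free. Testing with $v_i$ gives
$\|\nabla v_i\|_{L^2}\le c_1^{-1}\|s_i\|_{L^2}$. The normal trace theorem then
bounds $\|\Lambda_\sigma f_i-\partial_\tau\psi_i^\Theta\|_{H^{-1/2}}$ by
$C\|s_i\|_{L^2(\Omega)}$. Hence
$\mathcal R(\sigma^\Theta)\le C(\J^\delta(\Theta)+\delta^2)$. The claim follows
because minimality gives
\[
\J^\delta(\widehat\Theta)
\le\min_{\mathcal K}\J^\delta+2\varepsilon_{\mathrm{sam}}
\le2e_{\mathrm{NN}}+2\lambda_q\delta^2+2\varepsilon_{\mathrm{sam}}.
\]

Now take $\sigma_1=\widehat\sigma$, $\sigma_2=\st$, and $t=M\mathcal E$.
Expanding $f\in V$ in the orthonormal basis $(f_i)$ gives
$D\le C(M\mathcal R(\widehat\sigma))^{1/2}\le Ct^{1/2}$. Put
\[
K=\min\{N/A,\ c\log(2+1/t)\},
\]
where $c>0$ is so small that the factor $e^{CK}$ in \eqref{eq:stability} is at
most $(2+1/t)^{1/4}$. For $t=0$, put $K=N/A$. Since $M\le C_0N$, we have
$1/K\le C(1/M+\omega_0(t))$. If $K<K_0$ or $t>1$, then $1/M+\omega_0(t)$ is
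bounded below, and \eqref{eq:main} is trivial. Otherwise
Theorem~\ref{thm:stability} gives
\[
\|\widehat\sigma-\st\|_\infty\le C/K+Ct^{1/4}
\le C\big(1/M+\omega_0(t)\big).\qedhere
\]
\end{proof}

Let $0<\delta\le1/2$, and choose $M$ comparable to $\log(1/\delta)$. Under the
condition of Proposition~\ref{prop:approx}, sufficiently large networks and
samples give $\mathcal E\le3\delta^2$ with probability arbitrarily close to
one. Then
\begin{equation}
\|\widehat\sigma-\st\|_{C(\overline\Omega)}\le\frac C{\log(1/\delta)}.
\label{eq:rate}
\end{equation}

\begin{remark}
The gradient constraint also restores the conclusion of
\cite[Theorem~4.13]{Li} for arbitrary fixed voltages. The set $\A_L$ is compact
in $C(\overline\Omega)$, and $\mathcal R$ is continuous on it. The bound
$\mathcal R(\widehat\sigma)\le C\mathcal E$ therefore gives
$\dist_{C(\overline\Omega)}(\widehat\sigma,\mathcal M)\to0$ as
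$\mathcal E\to0$.
\end{remark}

\section{Sharpness of the estimates}
\label{sec:lower}

The lower bounds in this section apply to every reconstruction method. They
combine the exponential decay used by Mandache \cite{Mandache} with the
Borsuk--Ulam argument from the theory of nonlinear widths \cite{DHM}.

\begin{theorem}
\label{thm:lower}
Suppose that some $\sigma_0\in\A_{L/2}$ equals a constant in $(c_1,c_2)$ on a
disc, which is the case for all large $L$. There is $c>0$, independent of $M$,
$\delta$, and the voltages, for which the following statements hold.
\begin{enumerate}
\item[(1)] Let $f_1,\dots,f_M$ be any voltages with
$\|f_i\|_{L^2(\Gamma)}\le1$. Let $0<\delta\le1/2$ and
$l_\delta=\log(1/\delta)$. There are $\sigma_\pm\in\A_L$ such that
\[
\max_i\|(\Lambda_{\sigma_+}-\Lambda_{\sigma_-})f_i\|_{L^2(\Gamma)}\le\delta,
\qquad
\|\sigma_+-\sigma_-\|_\infty\ge\frac c{\sqrt{l_\delta\min\{M,l_\delta\}}}.
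\]
\item[(2)] Let $\Omega$ be the unit disc, let $\sigma_b\in(c_1,c_2)$ be
constant, and use the trigonometric voltages. There are $\sigma_\pm\in\A_L$
with $\Lambda_{\sigma_+}f_i=\Lambda_{\sigma_-}f_i$ for all $i$ and
$\|\sigma_+-\sigma_-\|_\infty\ge c/M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Choose a disc $B$ such that $\sigma_0$ is constant on the concentric disc
$4B\subset\Omega$. Duality and $H^2$ regularity give
$\|u_{\sigma_0}(f)\|_{L^2(\Omega)}\le C\|f\|_{L^2(\Gamma)}$. Put
$X_f=\nabla u_{\sigma_0}(f)|_B$. Let $P_k$ be the orthogonal projection in
$L^2(B;\R^2)$ onto the gradients of harmonic polynomials of degree at most $k$.
Its rank is $2k$. Since $u_{\sigma_0}(f)$ is harmonic in $4B$,
\begin{equation}
\|X_f\|_{L^2(B)}+2^k\|X_f-P_kX_f\|_{L^2(B)}\le C\|f\|_{L^2(\Gamma)}.
\label{eq:compress}
\end{equation}
For $\sigma\in\A$ equal to $\sigma_0$ outside $B$, define
\[
b_\sigma(X,X')=\int_B(\sigma-\sigma_0)(X+\nabla v_X)\cdot X',
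\]
where $v_X\in H_0^1(\Omega)$ solves
$\diver(\sigma\nabla v_X+(\sigma-\sigma_0)X)=0$. These forms are uniformly
bounded on $L^2(B;\R^2)$ and depend continuously on $\sigma$. By
\eqref{eq:alessandrini},
$\langle(\Lambda_\sigma-\Lambda_{\sigma_0})f,f'\rangle=b_\sigma(X_f,X_{f'})$.

The restriction of $b_\sigma$ to
$\operatorname{span}\{P_kX_{f_i}\}\times\operatorname{ran}P_k$ is described by
at most $J=2k\min\{M,2k\}$ numbers. Choose $J+1$ tent functions $\beta_j$ with
disjoint supports in $B$, height $cJ^{-1/2}$, and slope at most $L/2$. For
small $c$, the conductivities $\sigma_t=\sigma_0+\sum_jt_j\beta_j$ with
$\max_j|t_j|=1$ belong to $\A_L$. By the Borsuk--Ulam theorem, there is such a
$t$ for which $\sigma_\pm=\sigma_{\pm t}$ have the same restriction. Then
\eqref{eq:compress} gives
\[
|\langle(\Lambda_{\sigma_+}-\Lambda_{\sigma_-})f_i,f'\rangle|
\le C2^{-k}\|f'\|_{L^2(\Gamma)},\qquad
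\|\sigma_+-\sigma_-\|_\infty=2cJ^{-1/2}.
\]
It remains to take $k$ comparable to $l_\delta$ with $C2^{-k}\le\delta$.

(2) Add to the constant $\sigma_b$ a combination of $N+1$ radial tents of
height $c/N$, supported in disjoint annuli of width comparable to $1/N$. For a
radial conductivity, the sine and cosine of each frequency are eigenfunctions
of $\Lambda_\sigma$ with a common eigenvalue. The $M=2N$ currents are thus
determined by $N$ numbers, and the Borsuk--Ulam theorem applies as before.
\end{proof}

The data $\Lambda_{\sigma_+}f_i$ satisfy \eqref{eq:noise} for both
conductivities. Every method therefore errs by at least
$\frac12\|\sigma_+-\sigma_-\|_\infty$ on one of them. Part (1) shows that no
number of experiments improves the order in \eqref{eq:rate}. It also shows that
this order requires $M\ge c\log(1/\delta)$, whichever voltages are used. In the
setting of part (2), and for $M\le1/\delta$, the best possible worst case error
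has the exact order
\[
\frac1M+\frac1{\log(1/\delta)},
\]
and the neural reconstruction attains it when $\mathcal E\le C\delta^2$.

\section{Concluding remarks}
\label{sec:conclusion}

We have replaced the stability assumption in the analysis of the neural stream
function method by a proved estimate. With a gradient constraint and explicit
voltages, the reconstructions converge uniformly to the true Lipschitz
conductivity at sharp rates.

As in \cite{Li}, the theorem concerns global minimizers of the sampled loss. We
have not studied training or bounded the network size needed for a given
$e_{\mathrm{NN}}$. For exact currents known on the whole boundary, we proved
the lower bound $c/M$ only for trigonometric voltages. Partial boundary data
and electrode models are not covered by our argument.

\appendix

\section{Approximation by the voltage spaces}
\label{app:voltages}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
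(1) We may assume that $\Phi(0)=0$. Then $|\Phi|\le2c_0N$ for $|z|\le1$ and
$|\Phi|\le4c_0N$ for $|z|\le2$. Let $P$ be the Taylor polynomial of $e^\Phi$ of
degree $\lfloor N/2\rfloor$. For $c_0=1/20$, Cauchy's estimates give
\[
|1-e^{-\Phi}P|\le2e^{6c_0N}2^{-N/2}\le C/N\quad\text{on }\Gamma.
\]
The Fourier truncation $v_N$ of $v$ at degree $\lfloor N/2\rfloor$ satisfies
$\|v-v_N\|_{L^2}\le4N^{-2}\|\partial_\tau^2v\|_{L^2}$. Thus $y=Pv_N$ satisfies
\eqref{eq:resolving}.

(2) The dimension is comparable to $p^2$. Let $\eta_k$ be the piecewise linear
hat functions of the partition of an edge. They sum to one, and each support
$J_k$ has length comparable to $1/p$. With $s$ denoting arclength from a point
of $J_k$, write
\[
\Phi=\alpha+\mu s+b(s)\quad\text{on }J_k,\qquad b(0)=b'(0)=0.
\]
For $c_0\le1$, we have $|\mu|\le c_0p^2$, $|b''|\le Cp^2$, $|b'|\le Cp$, and
$|b|\le C$. Let $P$ be the Taylor polynomial of $e^{\mu s}$ of degree $p$.
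Since $|\mu s|\le Cc_0p$, a small $c_0$ gives
\[
|1-e^{-\mu s}P|\le\frac{e^{2|\mu s|}|\mu s|^{p+1}}{(p+1)!}\le e^{-p}.
\]
Let $Q$ be the $L^2(J_k)$ projection of $e^bv$ onto the polynomials of degree
$p$. The standard estimate for Legendre expansions \cite[Chapter~3]{Schwab}
gives, with norms in $L^2(J_k)$,
\[
\|e^bv-Q\|\le C(|J_k|/p)^2\|(e^bv)''\|
\le Cp^{-4}\big(\|v''\|+p^2\|v\|\big).
\]
Here we used $p\|v'\|\le C(\|v''\|+p^2\|v\|)$. For $y_k=e^\alpha PQ$, we have
\[
v-e^{-\Phi}y_k=e^{-b}(e^bv-Q)+e^{-b}Q\,(1-e^{-\mu s}P),
\]
so \eqref{eq:resolving} holds on $J_k$. The function $y=\sum_k\eta_ky_k$
belongs to $S+\ii S$. Summing the squared local estimates completes the proof.
\end{proof}

\section{Averaging over the phase}
\label{app:average}

Let $\nu=\max_j\|T_j^2\|_{L^2\to L^2}$.

\begin{lemma}
\label{lem:moment}
We have $\mathbb E\,\nu^4\le CK^{-5/2}$.
\end{lemma}

\begin{proof}
It suffices to treat $T_1$. The operator $T_1^2$ has kernel
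$B(z,y)\overline{q_1(y)}E(y)$, where
\[
B(z,y)=\frac1{\pi^2}\int_\Omega
\frac{q_1(x)\overline{E(x)}}{(z-x)(\overline x-\overline y)}\,dx.
\]
Thus $\|T_1^2\|\le C\|B\|_{L^2(\Omega^2)}$. Integrating first in $z$ and $y$,
we obtain
\[
\|B\|_{L^2(\Omega^2)}^2
=\int_{\Omega^2}\overline{E(x_1)}E(x_2)\,b(x_1,x_2)\,dx_1dx_2,
\]
where $b$ is not random and $|b|\le C(1+|\log|x_1-x_2||)^2$. Put
$\zeta_j=x_j-z_0$ and $Z_r=\sum_{j=1}^4(-1)^j\zeta_j^r$ for $r=1,2$. We square,
take the expectation, and apply H\"older's inequality with $b\in L^6$ and
$0\le\kappa\le1$. This gives
\[
\mathbb E\|B\|_{L^2(\Omega^2)}^4
\le C\Big(\int_{\Omega^4}\kappa(KZ_1)\kappa(KZ_2)\Big)^{5/6}.
\]
Use $Z_1$, $d=\zeta_2-\zeta_1$, $\zeta_1$, and $\zeta_3$ as variables. They
range over bounded sets, and $Z_2$ is affine in $\zeta_1$ with slope $2d$. The
integral of $\kappa(KZ_2)$ in $\zeta_1$ is therefore at most
$C\min\{1,(K|d|)^{-2}\}\le C/(K|d|)$. Integration in the other variables gives
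$CK^{-3}$, and the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:chain}
If $k+l=2p$ with $p\ge1$, then
$K^2\big\|\mathbb E[E\,(T_1^k1)\,\overline{T_2^l1}]\big\|_{L^1(\Omega)}\to0$ as
$K\to\infty$, uniformly in $z_0,\sigma_1,\sigma_2$.
\end{lemma}

\begin{proof}
Write $T_1^k1(z)$ as an iterated integral over $x_1,\dots,x_k$ and $T_2^l1(z)$
as one over $y_1,\dots,y_l$. Along the chain
\[
x_k,\dots,x_1,\ z,\ y_1,\dots,y_l,
\]
the factors $E$ and $\overline E$ in the product alternate, and neighboring
points are joined by a Cauchy kernel or its conjugate. Subtract $z_0$ from
these points and call them $\zeta_0,\dots,\zeta_{2p}$. Put
$d_j=\zeta_j-\zeta_{j-1}$ and $Z_r=\sum_j(-1)^j\zeta_j^r$. The expectation of
the product of the oscillating factors is $\kappa(KZ_1)\kappa(KZ_2)$.

Since $Z_1=\zeta_0+d_2+d_4+\dots+d_{2p}$, we may use $(Z_1,d)$ as variables,
with Jacobian one. After the substitution $s=KZ_1$, the quantity in the lemma
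is at most
\[
C_p\int_\C\int_{|d_j|\le\operatorname{diam}\Omega}
\frac{\kappa(s)\,\kappa\big(KZ_2(s/K,d)\big)}{|d_1|\cdots|d_{2p}|}\,dd\,ds.
\]
This expression does not involve $z_0,\sigma_1,\sigma_2$. The polynomial
$d\mapsto Z_2(0,d)$ is not identically zero, because $\zeta=(1,2,1,0,\dots,0)$
gives $Z_1=0$ and $Z_2=-2$. Hence $K|Z_2(s/K,d)|\to\infty$ for almost every
$(s,d)$. Dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
By Young's inequality, $T_j$ is bounded on every $L^p(\Omega)$ and maps
$L^1\to L^{3/2}\to L^3\to L^\infty$, with norms at most $C$. Hence
\[
\|T_j^k\|_{L^1\to L^\infty}\le C\nu^{\lfloor k/2\rfloor-3}
\qquad\text{for }k\ge6.
\]
On $G=\{\nu\le1/2\}$, the Neumann series therefore converge as claimed, and
\[
\Big\|m_j^a-\sum_{k\le13}T_j^ka\Big\|_\infty\le C\nu^4.
\]
We have $T_j^ka=aT_j^k1$ for even $k$ and $T_j^ka=\overline aT_j^k1$ for odd
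$k$. In the product of the two series, the terms with $k+l$ odd carry $a^2$ or
$\overline a^2$, and they cancel in the sum over $a\in\{1,\ii\}$. Thus,
uniformly on $\Omega$,
\[
\frac12\sum_a\mathbf 1_G\,m_1^a\overline{m_2^a}
=\sum_{\substack{0\le k,l\le13\\k+l\ \mathrm{even}}}
(T_1^k1)\,\overline{T_2^l1}+O(\nu^4).
\]
This also holds outside $G$, where the finite sum is bounded and $\nu>1/2$.
Multiply by $K^2E$ and take the expectation. The term $k=l=0$ gives $k_{z_0}$.
The other terms tend to zero in $L^1$ by Lemma~\ref{lem:chain}, and the
remainder is $O(K^{-1/2})$ by Lemma~\ref{lem:moment}.
\end{proof}

\section{Correction of the boundary values}
\label{app:correction}

We fix a point of $G$ and drop the indices $j$ and $a$ from
$\sigma_j,q_j,\Phi_j,T_j,m_j^a$. Write $\Phi=\phi+\ii\theta$, and note that
$|\Phi'|+|\Phi''|\le CK$. In this appendix, $\|\cdot\|$ is the $L^2(\Gamma)$
norm. Define the real linear boundary operator
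\[
\mathcal Bv=\sigma^{-1/2}\Re(\tau e^{\ii\theta}v).
\]
Let $\Pi$ be the orthogonal projection of $L^2(\Gamma;\R)$ onto
$Y=(e^{-\phi}S)^\perp$. By Proposition~\ref{prop:complex}, a solution
$w=e^\Phi v$ has a potential with $\partial_\tau u=e^\phi\mathcal Bv$. We
therefore have to arrange that $\Pi\mathcal Bv=0$.

We take $A_1$ so large that \eqref{eq:resolving} applies to $\Phi$. Multiplying
there by $e^{\ii\theta}$ and taking real parts, we get
\begin{equation}
\|\Pi\Re(e^{\ii\theta}v)\|
\le C_0\big(N^{-2}\|\partial_\tau^2v\|+N^{-1}\|v\|\big),
\qquad v\in\mathcal H^2.
\label{eq:Pi}
\end{equation}

\subsection{The initial defect}

\begin{lemma}
\label{lem:defect}
We have $\|\Pi\mathcal Bm\|\le C/N$.
\end{lemma}

\begin{proof}
We have $m=a+\mathcal CF$ with $\|F\|_\infty\le C$. Define $m_N$ by replacing
the kernel $1/z$ with $\overline z/(|z|^2+N^{-2})$. The difference of the
kernels has $L^1(\C)$ norm $C/N$. The derivatives of order $r\le2$ of the new
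kernel are bounded by $C(|z|+1/N)^{-1-r}$. Therefore
\[
|m-m_N|\le C/N,\qquad|\nabla m_N|+|\nabla^2m_N|\le CN
\quad\text{on }\overline\Omega.
\]
The function $b=\sigma^{-1/2}\tau$ is Lipschitz on each edge. Mollification
along the edges gives $b_N$ with $|b-b_N|\le C/N$, $|\partial_\tau b_N|\le C$,
and $|\partial_\tau^2b_N|\le CN$. Hence $\|bm-b_Nm_N\|\le C/N$ and
$\|\partial_\tau^2(b_Nm_N)\|\le CN$. Since
$\mathcal Bm=\Re(e^{\ii\theta}bm)$, the lemma follows from \eqref{eq:Pi}.
\end{proof}

\subsection{A holomorphic boundary layer}

\begin{lemma}
\label{lem:layer}
If $K$ and $N/K$ are large enough, there is a real linear map $\mathcal G$ from
$Y$ to the holomorphic functions on $\Omega$ such that
$\mathcal B\mathcal Gg\in L^2(\Gamma)$ and
\[
\|\Pi\mathcal B\mathcal Gg-g\|\le\tfrac13\|g\|,\quad
\|\mathcal Gg\|_{L^1(\Omega)}\le CK^{-1}\|g\|,\quad
\|\mathcal Gg\|_{L^2(\Omega)}\le CK^{-1/2}\|g\|.
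\]
\end{lemma}

\begin{proof}
The proof has four parts.

(1) \emph{Local harmonic functions.} Let $\ell=1/(\lambda K)$, where the
constant $\lambda\ge1$ is fixed in part (3). Until then, constants do not
depend on $\lambda$. Divide the edges into arcs $I_j$ of length between $\ell$
and $2\ell$, and pick $z_j\in I_j$. Put $D_j=B(z_j,16\ell)$ and
$d_j(z)=1+|z-z_j|/\ell$. Since $\Gamma$ is a Lipschitz curve, the discs $D_j$
have bounded overlap, and
\begin{equation}
\sum_jd_j^{-3/2}\le C,\qquad\int_\Gamma d_j^{-3/2}\le C\ell,\qquad
\int_\Omega d_j^{-3}\le C\ell^2.
\label{eq:sums}
\end{equation}
Let $g^\flat$ be the step function given by the means of $g$ on the arcs. Set
$g_j=(g-g^\flat)\mathbf 1_{I_j}$ and $\alpha_j=\ell^{-1/2}\|g_j\|$, so that
$\sum_j\alpha_j^2\le\ell^{-1}\|g\|^2$. Each $g_j$ has a primitive supported in
$\overline{I_j}$. Let $U_j$ be its harmonic extension and let
$H_j=2\partial U_j$. Then $H_j$ is holomorphic, and $\Re(\tau H_j)=g_j$ by
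\eqref{eq:trace}. We claim that
\begin{equation}
\|\tau H_j\|\le C\alpha_j\ell^{1/2},\qquad
\|H_j\|_{L^2(\Omega)}\le C\alpha_j\ell,\qquad
|H_j|\le C\alpha_jd_j^{-2}\ \text{ outside }D_j.
\label{eq:atoms}
\end{equation}
The first bound follows from the Rellich--Ne\v cas estimate
$\|\partial_nU\|\le C\|U\|_{H^1(\Gamma)}$ for harmonic functions on Lipschitz
domains \cite[Theorem~4.24]{McLean}. The second follows from
$\int_\Omega|\nabla U_j|^2=\int_{I_j}U_j\partial_nU_j$ and
$|U_j|\le C\alpha_j\ell$.

For the third, let $e_j$ be the unit vector from $z_j$ toward the center of an
exterior disc at $z_j$, and consider
\[
W(z)=\frac1{r_0}+\Re\frac{e_j}{z_j+4\ell e_j-z}.
\]
The set where $W<0$ is the disc whose diameter joins $z_j+4\ell e_j$ to
$z_j+(4\ell+r_0)e_j$. For $4\ell\le r_0$, it lies in the exterior disc. Thus
$W$ is harmonic and nonnegative on $\overline\Omega$, and $W\ge1/(18\ell)$ on
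$I_j$. The maximum principle gives
\[
|U_j(z)|\le C\alpha_j\ell^2W(z)\le\frac{C\alpha_j\ell^2}{|z-z_j|}
\qquad\text{for }|z-z_j|\ge8\ell.
\]
If a harmonic function $U$ vanishes on $\Gamma\cap B(z,r)$ and
$r\le\operatorname{diam}\Omega$, then
$|\nabla U(z)|\le Cr^{-1}\sup_{\Omega\cap B(z,r)}|U|$. This standard bound
follows from a logarithmic barrier around an exterior disc and the interior
gradient estimate. Applying it with $r=|z-z_j|/2$ proves the third bound in
\eqref{eq:atoms}. That bound extends to the open edges outside $D_j$, up to
which $U_j$ is $C^1$.

(2) \emph{Definition of $\mathcal G$.} Let
\[
p_j(z)=\frac{e_j}{e_j-K(z-z_j)}.
\]
For $K\ge1/r_0$, the pole has distance $1/K$ from $\overline\Omega$, so
$|p_j|\le1$ on $\overline\Omega$. Moreover,
\begin{equation}
|p_j-1|=K|z-z_j|\,|p_j|\le\min\{2,K|z-z_j|\}.
\label{eq:peak}
\end{equation}
Define
\[
\mathcal Gg=\sum_j\sigma(z_j)^{1/2}e^{-\ii\theta(z_j)}p_jH_j.
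\]

(3) \emph{The boundary estimate.} With
$\mu_j=(\sigma(z_j)/\sigma)^{1/2}e^{\ii(\theta-\theta(z_j))}p_j$, we have
\[
\mathcal B\mathcal Gg-(g-g^\flat)=\sum_j\Re\big((\mu_j-1)\tau H_j\big).
\]
By \eqref{eq:peak},
\[
|\mu_j-1|\le C\min\{1,K|z-z_j|\}\le C\lambda^{-1/2}d_j^{1/2}.
\]
Split the $j$th term into its parts inside and outside $D_j$. By
\eqref{eq:atoms} and bounded overlap, the sum of the inner parts has norm at
most $C\lambda^{-1/2}\|g\|$. The sum of the outer parts is pointwise at most
$C\lambda^{-1/2}\sum_j\alpha_jd_j^{-3/2}$. By the Cauchy--Schwarz inequality
and \eqref{eq:sums}, its squared norm is at most
$C\lambda^{-1}\ell\sum_j\alpha_j^2\le C\lambda^{-1}\|g\|^2$. We now fix
$\lambda$ so that
\begin{equation}
\|\mathcal B\mathcal Gg-g+g^\flat\|\le\tfrac16\|g\|.
\label{eq:almost}
\end{equation}

Cutting off $g^\flat$ smoothly near the endpoints of each arc gives a real
function $y$ with
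\[
\|y-g^\flat\|\le\tfrac1{12}\|g\|,\qquad
\|\partial_\tau^2(e^{-\ii\theta}y)\|\le C\ell^{-2}\|g\|.
\]
By \eqref{eq:Pi},
$\|\Pi y\|\le C(K^2/N^2+1/N)\|g\|\le\frac1{12}\|g\|$ when $N/K$ is large. Hence
$\|\Pi g^\flat\|\le\frac16\|g\|$. Since $\Pi g=g$, applying $\Pi$ in
\eqref{eq:almost} proves the first assertion.

(4) \emph{The interior estimates.} Split the terms of $\mathcal Gg$ in the same
way. The sum of the inner parts has squared $L^2(\Omega)$ norm at most
$C\ell^2\sum_j\alpha_j^2\le C\ell\|g\|^2$. It is supported in a set of area at
most $C\ell$, so its $L^1$ norm is at most $C\ell\|g\|$.

By \eqref{eq:peak}, $|p_j|\le(1+2\lambda)/d_j$. The sum of the outer parts is
therefore at most $C\sum_j\alpha_jd_j^{-3}$. There are at most $C/\ell$ arcs,
so \eqref{eq:sums} bounds its $L^1$ norm by
$C\ell^2\sum_j\alpha_j\le C\ell\|g\|$. The Cauchy--Schwarz inequality and
\eqref{eq:sums} bound its squared $L^2$ norm by
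$C\ell^2\sum_j\alpha_j^2\le C\ell\|g\|^2$. Since $\ell\le1/K$, the lemma is
proved.
\end{proof}

\subsection{Exact correction}

\begin{proof}[Proof of Proposition~\ref{prop:correction}]
Define $\mathcal F:Y\to Y$ by
$\mathcal Fg=\Pi\mathcal B(I-T)^{-1}\mathcal Gg$. We have
\[
(I-T)^{-1}\mathcal Gg=\mathcal Gg+T(I-T)^{-1}\mathcal Gg.
\]
The Cauchy transform maps $L^2(\Omega)$ boundedly into $H^1(\Omega)$. By
Lemma~\ref{lem:layer}, the trace of the last term thus has norm at most
$CK^{-1/2}\|g\|$. For large $K_1$ and $A_1$, it follows that
$\|\mathcal Fg-g\|\le\frac12\|g\|$, so $\mathcal F$ is invertible. Set
\[
g=-\mathcal F^{-1}\Pi\mathcal Bm,\qquad
\widetilde m=m+(I-T)^{-1}\mathcal Gg.
\]
Lemma~\ref{lem:defect} gives $\|g\|\le C/N$. Lemma~\ref{lem:layer} and the
bounds on $(I-T)^{-1}$ then give both estimates for $\widetilde m-m$.

The function $\widetilde m-T\widetilde m=a+\mathcal Gg$ is holomorphic. By
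Proposition~\ref{prop:complex}, $e^\Phi\widetilde m=2\sigma^{1/2}\partial u$
for a real solution $u$ with $\partial_\tau u=e^\phi\mathcal B\widetilde m$. By
construction $\Pi\mathcal B\widetilde m=0$, so $\partial_\tau u\in S$. After
subtracting a constant, the trace of $u$ belongs to $V$.
\end{proof}

\end{document}
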